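\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Electing Honest Committees: How Fast Can Approval Voting Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some blockchains elect their block producers by approval voting. Benhaim, Hemenway Falk and Tsoukalas bounded the probability of electing a dishonest committee by $2m^2e^{-n\delta^2/2}$, for $m$ candidates, $n$ voters and an approval advantage $\delta$ for honest candidates. We sharpen this theorem in their Gaussian model, for \emph{neutral} strategies, which ignore the candidates' names. First, the exponent grows with the committee size $k$. If two thirds of the seats must be honest and at least $k$ candidates are honest, threshold voting fails with probability at most $\binom mk e^{-nk\delta^2/3}$. Related bounds hold for cardinal voting and all other sincere neutral strategies. Second, for equally informed voters who share a neutral strategy, we determine the least probability of avoidable failure for all large $n$, up to a factor independent of $n$, and give a strategy that attains it. With uncapped ballots, its exponent is at least half of the exponent obtained by pooling all signals. In the limit of weak signals, it is $\Omega(m/\log m)$ times the best exponent under single-choice voting.
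\end{abstract}

\section{Introduction}

A blockchain run by an elected committee is safe only while enough committee members are honest. Token holders know little about the candidates, so safety depends on how well an election combines many weak opinions.

Benhaim, Hemenway Falk and Tsoukalas (2023), henceforth BFT, gave a guarantee of this kind for approval voting. Suppose that sufficiently many honest candidates are each approved with probability at least $\delta$ higher than any dishonest candidate. Their main result (Theorem~3) states that with $n$ voters and $m$ candidates,
\begin{equation}\label{eq:bft}
\Pr[\text{the committee is dishonest}]\le 2m^2e^{-n\delta^2/2}.
\end{equation}
The proof treats a single misordered pair of candidates as a failure, although consensus survives many such errors. The bound also says nothing about the best way to vote, a problem that BFT found intractable.

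\subsubsection*{Research Questions}
How much faster does the election converge once fault tolerance is taken into account? What is the smallest failure probability that voters can reach, and with which ballots? How does this optimum compare with pooling all information, and with allowing one vote per voter?

\subsubsection*{Summary of Model}
We use the model of BFT's analysis. Candidates differ only in whether they are honest, each voter privately sees a Gaussian signal about each candidate, and the $k$ candidates with most approvals win. We study neutral strategies. These include both families considered by BFT: \emph{threshold} voting (approve all candidates above a cutoff) and \emph{cardinal} voting (approve a fixed number of the best). Both are \emph{sincere}, meaning that no candidate is passed over for one with a lower signal.

\subsubsection*{Summary of Results}
Let $r$ be the number of dishonest members needed to break the committee. Let $u$ be the number of honest candidates they must overtake, and put $\kappa=ru/(r+u)$. If two thirds of the seats must be honest and at least $k$ candidates are honest, then $\kappa>k/6$.

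Theorem~\ref{thm:size} holds for every $n$. At the price of a larger prefactor, it replaces the exponent $\delta^2/2$ in \eqref{eq:bft} by $2\kappa\delta^2$ for threshold voting. For cardinal voting with signal-to-noise ratio $d$ it gives $\kappa\delta^2/(1+d^2/2)$, and for arbitrary sincere neutral strategies it gives $\kappa\delta^2/(1+2\kappa\delta)$. The bound \eqref{eq:bft} needs neither sincerity nor neutrality, but no gain that grows with $\kappa$ is possible without some restriction on strategies (Remark~\ref{rem:tight}).

Theorem~\ref{thm:opt}, our main result, concerns equally informed voters who share a neutral strategy. It gives matching upper and lower bounds on the least failure probability as $n$ grows with the other parameters fixed. When the number of honest candidates is known, the answer is
\[
\Theta\big(n^{-(r+u-1)/2}e^{-nI}\big),
\]
where $I$ is found by minimizing an explicit integral over one real parameter. In that case the lower bound also covers voters who use different neutral strategies. When the number is unknown, a finite-dimensional min--max formula takes the place of this expression. The optimal strategy is sincere, and every fixed threshold or cardinal strategy is exponentially worse (Proposition~\ref{prop:sub}).

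Finally, with uncapped ballots $\kappa d^2/4\le I\le\kappa d^2/2$, and no mechanism of any kind has an exponent above $\kappa d^2/2$ (Theorem~\ref{thm:pool}). Theorem~\ref{thm:weak} evaluates the optimal exponent as $d\to0$ and quantifies the loss from single-choice voting. Proofs are in the Appendix.

\section{Literature Review}

The closest work is BFT, whose bound is still quoted in the form \eqref{eq:bft} in the survey of Zhao (2026). Sincere approval ballots were introduced by Brams and Fishburn (1978). Goertz and Maniquet (2011) and Ahn and Oliveros (2016) show that approval voting aggregates information better than other scoring rules in single-winner elections. Allouche et al.\ (2022) treat multiwinner approval voting as an estimation problem.

Garg et al.\ (2019) compute large-deviation rates for scoring rules and optimize the size of a fixed-size approval ballot. Their goal is exact recovery, so their rate is that of the worst pair of candidates. Shah and Wainwright (2018) and Chen et al.\ (2022) allow some errors in top-$k$ selection, and their bounds benefit from the wider score gap that this creates. Here the gap stays the same, and the gain arises because many scores must deviate at once. Song and Fellouris (2019) study a comparable gain from tolerating several mistakes when testing independent data streams. In an election, the entries of a ballot may be dependent, and the voter chooses that dependence.

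Choosing local messages to optimize a Chernoff exponent is the method of decentralized detection (Tsitsiklis 1988). For a majority vote between two alternatives, Karge (2026, Proposition~1) finds the best abstention rule by minimizing an exponential moment pointwise. We use the same step for committees. The abstention in our optimal strategy recalls the swing voter's curse of Feddersen and Pesendorfer (1996). Our polynomial factors come from the tilting method of Bahadur and Ranga Rao (1960), which we make uniform over strategies. The real-rootedness argument in Lemma~\ref{lem:post} is standard in the theory of negative dependence (Borcea et al.\ 2009).

\section{Preliminaries}

Each of $n$ voters submits a ballot $S_i\subseteq[m]=\{1,\dots,m\}$. Candidate $j$ has score $X_j=|\{i:j\in S_i\}|$. The set of honest candidates is $H$, and we write $a=|H|$ and $b=m-a$.

\begin{definition}[Honest Committee]
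Fix integers $2\le h\le k<m$. The committee consists of the $k$ highest-scoring candidates. All ties, including ties at zero, favor dishonest candidates. The committee is \emph{honest} if it has at least $h$ honest members. Otherwise the election \emph{fails}.
\end{definition}

This is BFT's rule, and the usual choice is $h=\lceil 2k/3\rceil$. Put
\[
r=k-h+1,\qquad u=a-h+1,\qquad \kappa=\frac{ru}{r+u}.
\]
Failure is certain if $a<h$ and impossible if $b<r$. Unless stated otherwise, we therefore take $a\in A_0=\{h,\dots,m-r\}$. Note that $b$, $u$ and $\kappa$ depend on $a$.

Approving everyone has the same effect as abstaining, so we identify the ballot $[m]$ with $\emptyset$. The platform may cap ballots at $t$ names, where $1\le t\le m-1$. Thus $t=m-1$ means no cap, and $t=1$ is single-choice voting.

\section{Model}

\subsection{Voters' Information}
After rescaling, voter $i$ observes $s_i\sim\mathcal N(d_i\one_H,\mathrm{Id}_m)$, independently of the other voters given $H$. Here $d_i>0$ is her signal-to-noise ratio, which is $(p_h-p_m)/\sigma_i$ in BFT's notation. Theorem~\ref{thm:size} and its corollary allow unequal $d_i$. In all other results $d_i=d$. We write $\varphi_H$ for the density of $\mathcal N(d\one_H,\mathrm{Id}_m)$ and $\Phi$ for the standard normal distribution function.

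\subsection{Classes of Strategies}
A strategy $f$ is a measurable map from signals to ballots, possibly using private randomness. Let $T_z(s)$ be the set of the $z$ candidates with the highest signals.

\begin{definition}[Neutral and Sincere Strategies]
A strategy is \emph{neutral} if permuting the signals permutes the ballot in the same way, in distribution. It is \emph{sincere} if the ballot is almost surely $T_z(s)$ for some $z$, which may be random and depend on $s$. A \emph{threshold} strategy casts $\{j:s_j>\tau\}$ for a fixed $\tau\in\R$, and is considered only when there is no cap. A \emph{cardinal} strategy casts $T_z(s)$ for a fixed $1\le z\le t$.
\end{definition}

Under neutral strategies, the failure probability given $H$ depends only on $a$. We denote it by $F_a$. Given $H$, voter $i$'s \emph{gap} $\delta_i$ is her probability of approving a given honest candidate minus her probability of approving a given dishonest one.

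In BFT each candidate is honest independently with probability $p\in(0,1)$, so
\begin{equation}\label{eq:prior}
\Pr[\text{failure}]=\Pr[\,|H|<h\,]+\sum_{a\in A_0}\binom ma p^a(1-p)^{m-a}F_a .
\end{equation}
No strategy affects the first term. We call the sum the probability of \emph{avoidable} failure. It equals $\max_{a\in A_0}F_a$ up to a factor bounded in terms of $m$ and $p$.

\section{Analysis}

We first describe the failure probability of a given strategy. We then bound it in terms of the gap, and finally minimize it.

\subsection{The Probability of Electing a Dishonest Committee}

\begin{lemma}\label{lem:fail}
The election fails if and only if there are sets $R\subseteq[m]\setminus H$ and $U\subseteq H$ with $|R|=r$, $|U|=u$ and $\min_{j\in R}X_j\ge\max_{j\in U}X_j$.
\end{lemma}

Given sets $R$ and $U$ of these sizes, define
\[
W(S)=\frac{|S\cap R|}{r}-\frac{|S\cap U|}{u},\qquad
M_a(f,\lambda)=\E\, e^{\lambda W(f(s))},\qquad
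\rho_a(f)=\inf_{\lambda\ge0}M_a(f,\lambda).
\]
For neutral $f$, the value $M_a(f,\lambda)$ is the same for all triples $(H,R,U)$ with $|H|=a$. The inequality in Lemma~\ref{lem:fail} implies $\sum_iW(S_i)\ge0$. A union bound and Markov's inequality thus give, for neutral strategies $f_1,\dots,f_n$ and $\lambda\ge0$,
\begin{equation}\label{eq:chernoff}
F_a\le\binom br\binom au\prod_{i=1}^nM_a(f_i,\lambda).
\end{equation}
Since $\binom au=\binom a{h-1}$ and $r+h-1=k$, the prefactor is at most $\binom mk$. The next result shows that \eqref{eq:chernoff} has the correct exponent.

\begin{proposition}[Exact Order for a Fixed Strategy]\label{prop:fixed}
If all voters use a fixed neutral strategy $f$ with positive gap, then $F_a=\Theta\big(n^{-(r+u-1)/2}\rho_a(f)^n\big)$ as $n\to\infty$.
\end{proposition}

\subsection{Convergence Accelerates with Committee Size}

\begin{theorem}[Faster Exponential Convergence]\label{thm:size}
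Suppose the voters use neutral strategies, possibly different ones, with average gap $\delta=\frac1n\sum_i\delta_i>0$. Then, for every $n$,
\[
F_a\le\binom br\binom au\exp\Big(-\frac{n\kappa\delta^2}{K}\Big)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] all strategies are threshold strategies, and $K=1/2$;
\item[(ii)] all strategies are threshold or cardinal strategies, and $K=1+\frac1{2n}\sum_id_i^2$;
\item[(iii)] all strategies are sincere, and $K=1+2\kappa\delta$.
\end{enumerate}
With or without sincerity, we also have $F_a\le\frac{ab}{ru}e^{-n\delta^2/2}$.
\end{theorem}

The last bound is smaller than \eqref{eq:bft} for every $n$. Case (i) is elementary, because a threshold ballot has independent entries. Other sincere ballots need not, and for them we condition on the voter's signals. Her ballot is then fixed and the unknown set $H$ is random, with a posterior law that concentrates well.

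\begin{corollary}\label{cor:voters}
Let $h=\lceil2k/3\rceil$, and suppose at least $k$ candidates are honest. Threshold voting with average gap $\delta$ fails with probability at most $\binom mke^{-nk\delta^2/3}$. This is at most $\varepsilon$ once
\[
n\ge\frac3{\delta^2}\Big(\ln\frac{em}k+\frac1k\ln\frac1\varepsilon\Big).
\]
For cardinal voting with all $d_i\le1$, both statements hold with $9$ in place of $3$.
\end{corollary}

In comparison, \eqref{eq:bft} requires $n\ge2\delta^{-2}\ln(2m^2/\varepsilon)$. In the setting of the corollary with $m=O(k)$, a sufficiently large constant value of $n\delta^2$ already makes failure exponentially unlikely in $k$. For a numerical example, take $k=21$, $h=14$, $m=60$ and $a=45$, so that $\kappa=6.4$. Theorem~\ref{thm:size}(i) certifies a failure probability of $10^{-12}$ at $n\delta^2=4.8$, whereas \eqref{eq:bft} needs $n\delta^2>73$.

\begin{remark}[Tightness]\label{rem:tight}
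If $r=u$ and $\tau=d/2$, direct minimization gives $\rho_a(f)=(1-\delta^2)^{2\kappa}$. By Proposition~\ref{prop:fixed}, the constant in (i) is therefore best possible.

Now fix a threshold strategy $f$ with gap $\delta_0$, and let $0<\epsilon\le1/2$. If voters use $f$ with probability $\epsilon$ and otherwise abstain, then $\delta=\epsilon\delta_0$ and $F_a\ge(1-\epsilon)^n$. The exponent is $O(\delta)$ however large $\kappa$ is, so (iii) needs a term of order $\kappa\delta$ in $K$.

If voters instead complement the ballot of $f$ with probability $(1-\epsilon)/2$, then again $\delta=\epsilon\delta_0$. The exponential moment is $\frac{1+\epsilon}2M_a(f,\lambda)+\frac{1-\epsilon}2M_a(f,-\lambda)$, which is at least $\sqrt{1-\epsilon^2}$ because $M_a(f,\lambda)M_a(f,-\lambda)\ge1$. This insincere strategy has exponent $O(\delta^2)$ however large $\kappa$ is.
\end{remark}

\subsection{Optimal Voting (Main Result)}

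Let $A\subseteq A_0$ be a nonempty set of possible numbers of honest candidates. We minimize $\max_{a\in A}F_a$. Taking $A=\{a\}$ models a known number. By \eqref{eq:prior}, taking $A=A_0$ minimizes avoidable failure under BFT's prior, up to a constant factor.

Let $g_\lambda(S,H)$ be the average of $e^{\lambda W(S)}$ over all choices of $R$ and $U$, and put
\[
\Gamma_a(S,s;\lambda)=\binom ma^{-1}\sum_{|H|=a}\varphi_H(s)\,g_\lambda(S,H).
\]

\begin{definition}[Adaptive Cardinal Voting]
Given $\lambda,w\in[0,\infty)^A$, the strategy $f_{\lambda,w}$ casts $T_z(s)$, where $z$ is the smallest minimizer in
\[
\Psi(\lambda,w)=\int_{\R^m}\ \min_{0\le z\le t}\ \sum_{a\in A}w_a\Gamma_a(T_z(s),s;\lambda_a)\,ds .
\]
\end{definition}

This strategy is deterministic, neutral and sincere. To choose its parameters, set $\gamma_a=n^{-(r+u-1)/(2n)}$ and
\begin{equation}\label{eq:value}
V_n=\inf_{\lambda\in[0,\infty)^A}\ \max\Big\{\Psi(\lambda,w):\ w\ge0,\ \sum_{a\in A}\frac{w_a}{\gamma_a}=1\Big\}.
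\end{equation}
Let $V_\infty$ be the same expression with every $\gamma_a=1$, and let $I_A=-\ln V_\infty$.

\begin{theorem}[Optimal Failure Probability (Main Result)]\label{thm:opt}
Fix $m,k,h,t,A$ and a common signal-to-noise ratio $d>0$. Then $0<I_A<\infty$ and $V_n\to e^{-I_A}$. There are $c,C,n_0>0$, depending only on the fixed parameters, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(i)] If all voters use the same neutral strategy, which may depend on $n$, then $\max_{a\in A}F_a\ge cV_n^n$.
\item[(ii)] The infimum in \eqref{eq:value} is attained at some $\lambda^*$. If $w^*$ is a corresponding maximizer and all voters use $f_{\lambda^*,w^*}$, then $\max_{a\in A}F_a\le CV_n^n$.
\item[(iii)] If $A=\{a\}$, then $V_n^n=n^{-(r+u-1)/2}e^{-nI_A}$, and the strategy in (ii) can be chosen independently of $n$. Moreover, (i) holds even if the voters use different neutral strategies.
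\end{enumerate}
\end{theorem}

Given $\lambda^*$ and $w^*$, a ballot takes only polynomially many operations in $m$ to compute. Indeed, $g_\lambda(S,H)$ is a product of two hypergeometric moment generating functions, and for fixed $a$ it depends only on $|S|$ and $N=|S\cap H|$. Put $x_j=e^{ds_j}$, and let $e_N$ denote the $N$th elementary symmetric polynomial. The sum of $\varphi_H(s)$ over the sets $H$ with a given $N$ is $\varphi_\emptyset(s)e^{-ad^2/2}e_N(x_S)e_{a-N}(x_{[m]\setminus S})$.

BFT showed that their two families can be suboptimal with one or two voters. In large elections the loss is exponential.

\begin{proposition}[Suboptimality of Threshold and Cardinal Voting]\label{prop:sub}
If all voters use a fixed threshold or cardinal strategy, then $\lim_{n\to\infty}-\frac1n\ln\max_{a\in A}F_a<I_A$.
\end{proposition}

Both families make a voter separate the candidates even when her signals are almost equal. Such a ballot mostly adds noise, and abstaining is better.

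\section{Comparison of Mechanisms}

Let $\kappa_A$ be the value of $\kappa$ at $a=\min A$. This is its least value on $A$.

\subsection{Signal Pooling}

\begin{theorem}[The Cost of Private Voting]\label{thm:pool}
Let $H$ be a uniformly random set of size $a$. Every rule that chooses a committee from all $nm$ signals fails with probability at least
\[
\Phi\Big(\Phi^{-1}\big(1/\tbinom{r+u}{r}\big)-d\sqrt{n\kappa}\Big).
\]
With uncapped ballots, some common threshold gives $F_a\le\binom mke^{-n\kappa_Ad^2/4}$ for all $a\in A$ and all $n$. Hence, with uncapped ballots,
\[
\kappa_Ad^2/4\le I_A\le\kappa_Ad^2/2 .
\]
\end{theorem}

Thus $\kappa$ is the correct measure of the gain from fault tolerance. Communication, non-neutral strategies and other counting rules can together at most double the exponent of uncapped approval voting.

\subsection{Weak Signals and Single-Choice Voting}

BFT observed numerically that single-choice voting performs poorly. One reason is visible at every $d$. A neutral single vote falls in a given set $U$ with probability at most $u/a$, so $F_a\ge((h-1)/a)^n$ however accurate the signals are.

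For weak signals we can compute the optimal exponent under every cap. Let $\bar s$ be the mean of the coordinates of $s$, let $Z\sim\mathcal N(0,\mathrm{Id}_m)$, and define
\[
Q_\theta(S,s)=2\theta\sum_{j\in S}(s_j-\bar s)-\theta^2\frac{|S|(m-|S|)}m,\qquad
\eta(\theta)=\frac{\E\max_{0\le z\le t}Q_\theta(T_z(Z),Z)}{m-1}.
\]

\begin{theorem}[Weak Signals]\label{thm:weak}
Fix $m,k,h,t,A$, and let $\eta_{m,t}=\max_{\theta\ge0}\eta(\theta)$. As $d\to0$,
\[
I_A=(\eta_{m,t}+o(1))\,\kappa_Ad^2/2 .
\]
To this order, the exponent is attained by casting the ballot $T_z(s)$, $0\le z\le t$, that maximizes $Q_\theta$, where $\theta$ maximizes $\eta$. Moreover, $\eta_{m,m-1}\ge2/\pi$, whereas $\eta_{m,1}=O(\log m/m)$.
\end{theorem}

This limiting strategy does not depend on $k$, $h$ or the number of honest candidates. The constant $2/\pi$ is the classical efficiency of keeping only the sign of a Gaussian observation.

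\section{Discussion and Conclusion}

Fault tolerance multiplies the rate at which approval voting converges, and the best common neutral strategy can be found up to a constant factor in failure probability. We close with the scope of these conclusions.

\textbf{Scarce honest candidates:} The gain in $k$ requires spare honest candidates. For $A=A_0$ we have $\kappa_A=r/(r+1)<1$, because there may be exactly $h$ honest candidates. By Theorem~\ref{thm:pool}, no mechanism avoids this. Under BFT's prior, the hypothesis of Corollary~\ref{cor:voters} holds outside an event of probability $\Pr[\mathrm{Bin}(m,p)<k]$.

\textbf{Stake-weighted voting:} If voter $i$ has stake $v_i>0$, replace $\lambda$ by $\lambda v_i$ in \eqref{eq:mgf} below. Cases (i)--(iii) of Theorem~\ref{thm:size} then hold with the exponential factor $\exp\big(-\kappa(\sum_iv_i\delta_i)^2/\sum_iv_i^2K_i\big)$. Theorem~\ref{thm:opt} is proved only for equal stakes and equal precision.

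\textbf{Other strategies:} We do not know whether non-neutral strategies can beat $I_A$. When $|A|>1$, we also do not know whether it helps to give different neutral strategies to different voters. Without a cap, any such gain in the exponent is at most a factor of $2$, and at most $\pi/2$ in the limit of weak signals.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Ahn DS, Oliveros S (2016) Approval voting and scoring rules with common values. \emph{J. Econom. Theory} 166:304--310.
\item Allouche T, Lang J, Yger F (2022) Multi-winner approval voting goes epistemic. arXiv:2201.06655.
\item Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. \emph{Ann. Math. Statist.} 31:1015--1027.
\item Benhaim A, Hemenway Falk B, Tsoukalas G (2023) Scaling blockchains: Can committee-based consensus help? \emph{Management Sci.} 69:6525--6539. arXiv:2110.08673.
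\item Borcea J, Br\"and\'en P, Liggett TM (2009) Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22:521--567.
\item Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities} (Oxford University Press).
\item Brams SJ, Fishburn PC (1978) Approval voting. \emph{Amer. Political Sci. Rev.} 72:831--847.
\item Chen W, Zhou R, Tian C, Shen C (2022) On top-$k$ selection from $m$-wise partial rankings via Borda counting. arXiv:2204.05742.
\item Feddersen TJ, Pesendorfer W (1996) The swing voter's curse. \emph{Amer. Econom. Rev.} 86:408--424.
\item Garg N, Gelauff L, Sakshuwong S, Goel A (2019) Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160.
\item Goertz JMM, Maniquet F (2011) On the informational efficiency of simple scoring rules. \emph{J. Econom. Theory} 146:1464--1480.
\item Karge J (2026) Learning when to abstain: Jury theorems for epistemic filtering. arXiv:2602.22413.
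\item Shah NB, Wainwright MJ (2018) Simple, robust and optimal ranking from pairwise comparisons. \emph{J. Machine Learn. Res.} 18(199):1--38.
\item Song Y, Fellouris G (2019) Sequential multiple testing with generalized error control: An asymptotic optimality theory. \emph{Ann. Statist.} 47:1776--1803.
\item Tsitsiklis JN (1988) Decentralized detection by a large number of sensors. \emph{Math. Control Signals Systems} 1:167--182.
\item Zhao Z (2026) SoK: Economics for decentralization. arXiv:2612.45046.
\end{description}}

\appendix
\section{Proofs}

We use two standard inequalities (Boucheron et al.\ 2013, Lemma~2.2 and Theorem~5.5), valid for all real $\xi$. \emph{Hoeffding's lemma} states that $\E e^{\xi(Y-\E Y)}\le e^{\xi^2L^2/8}$ if $Y$ lies in an interval of length $L$. \emph{Gaussian concentration} states that $\E e^{\xi(Y-\E Y)}\le e^{\xi^2L^2/2}$ if $Y$ is an $L$-Lipschitz function of a standard Gaussian vector.

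\subsection{Posterior concentration and Theorem~\ref{thm:size}}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
List the candidates by decreasing score, with dishonest candidates first in ties. Since $k=r+h-1$, the election fails exactly when the $r$th dishonest candidate precedes the $h$th honest one. This says that each of the $r$ best dishonest scores is at least each of the $a-h+1=u$ worst honest scores.
\end{proof}

Consider one voter, and draw the triple $(H,R,U)$ uniformly with $|H|=a$. With $x_j=e^{ds_j}$, the posterior is $\Pr[H\mid s]=\prod_{j\in H}x_j/e_a(x)$. Let $\mu_j(s)=\Pr[j\in H\mid s]$. For a fixed ballot $S$, put
\begin{equation}\label{eq:Delta}
\Delta(S,s)=-\E[W(S)\mid s]=\frac m{ab}\Big(\sum_{j\in S}\mu_j(s)-\frac{a|S|}m\Big).
\end{equation}
The $\mu_j$ sum to $a$, and $\mu_j-\mu_l$ is a positive multiple of $x_j-x_l$. Hence $0\le\Delta(T_z(s),s)\le1$, and the first inequality is almost surely strict for $0<z<m$. A neutral strategy $f$ has gap $\E\Delta(f(s),s)$. In particular, cardinal strategies have positive gap.

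\begin{lemma}[Posterior Concentration]\label{lem:post}
For all $s$, $S$ and $\lambda$,
\[
\E[e^{\lambda W(S)}\mid s]\le\exp\Big(-\lambda\Delta(S,s)+\frac{\lambda^2}{4\kappa}\Big),
\qquad
\operatorname{Var}\big(|S\cap H|\;\big|\;s\big)\le\frac{\min(a,b)}4 .
\]
\end{lemma}

\begin{proof}
All expectations here are conditional on $s$. Suppose $\zeta_1,\dots,\zeta_m$ lie in the open upper half-plane. By the Gauss--Lucas theorem, the $(m-a)$th derivative of $v\mapsto\prod_j(v+\zeta_j)$ has all its zeros in the open lower half-plane. Its value at $0$ is $(m-a)!\,e_a(\zeta)$, so $e_a(\zeta)\ne0$.

The generating polynomial of $N=|S\cap H|$ is $y\mapsto e_a(yx_S,x_{[m]\setminus S})/e_a(x)$. If $y\notin(-\infty,0]$, one rotation takes both $1$ and $y$ into the upper half-plane. By homogeneity, the polynomial does not vanish at $y$. Its zeros are therefore real and nonpositive, so $N$ has the law of a sum of $a$ independent Bernoulli variables $B_1,\dots,B_a$, possibly degenerate. The generating polynomial of $|S\setminus H|=|S|-N$ also has only real nonpositive zeros, and its degree is at most $b$. So $|S\setminus H|$ has the law of a sum of $b$ independent Bernoulli variables. The variance bound follows.

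Given $N$, the count $|S\cap U|$ is hypergeometric. It thus has the law of the sum of a uniformly chosen $u$ of the $B_l$. Let $y_l=\E e^{\xi B_l}$ and $q=\E N/a$. Maclaurin's inequality and Hoeffding's lemma give
\[
\E e^{\xi|S\cap U|}=\frac{e_u(y_1,\dots,y_a)}{\binom au}\le(1-q+qe^\xi)^u\le\exp\Big(\xi\,\E|S\cap U|+\frac{u\xi^2}8\Big).
\]
The same argument applies to $|S\cap R|$, with $r$ in place of $u$. Take $\xi=-2\lambda/u$ and $\xi=2\lambda/r$ respectively, and apply the Cauchy--Schwarz inequality. The quadratic term in the exponent is $\lambda^2/(4u)+\lambda^2/(4r)=\lambda^2/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We show that for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\ln M_a(f_i,\lambda)\le-\lambda\delta_i+\frac{\lambda^2K_i}{4\kappa},
\end{equation}
where $K_i=1/2$ for a threshold strategy, $K_i=1+d_i^2/2$ for a cardinal strategy, and $K_i=1+2\kappa\delta_i$ for any sincere strategy. Cases (i)--(iii) then follow from \eqref{eq:chernoff} with $\lambda=2\kappa\delta/K$.

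\emph{Threshold strategies.} Given $(H,R,U)$, the variable $W$ has mean $-\delta_i$. It is a sum of independent terms, $r$ with range $1/r$ and $u$ with range $1/u$. Hoeffding's lemma gives \eqref{eq:mgf}.

\emph{Sincere strategies.} Given $s$, the ballot is independent of $(H,R,U)$. Write $\Delta=\Delta(f_i(s),s)$. Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:split}
M_a(f_i,\lambda)\le e^{\lambda^2/(4\kappa)}\,\E e^{-\lambda\Delta}.
\end{equation}
Since $0\le\Delta\le1$, we have $e^{-\lambda\Delta}\le1-\lambda\Delta+\lambda^2\Delta/2$. Since $\E\Delta=\delta_i$, this proves \eqref{eq:mgf}.

\emph{Cardinal strategies.} Let $\Sigma$ be the posterior covariance matrix of $\one_H$. For $j\ne l$, write $e'_N$ for the elementary symmetric polynomials in the other $m-2$ variables. Newton's inequalities give
\[
\Sigma_{jl}=\frac{x_jx_l\big(e'_{a-2}e'_a-(e'_{a-1})^2\big)}{e_a(x)^2}\le0 .
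\]
The rows of $\Sigma$ sum to zero and its diagonal entries are at most $1/4$. Each absolute row sum is thus at most $1/2$, and $\|\Sigma\|\le1/2$. Since $\partial\mu_j/\partial s_l=d_i\Sigma_{jl}$, equation \eqref{eq:Delta} and Lemma~\ref{lem:post} give
\[
|\nabla_s\Delta(S,s)|^2\le\Big(\frac{md_i}{ab}\Big)^2\|\Sigma\|\,\one_S^\top\Sigma\one_S
\le\Big(\frac{md_i}{ab}\Big)^2\frac{\min(a,b)}8
\le\frac{d_i^2}4\Big(\frac1a+\frac1b\Big)\le\frac{d_i^2}{4\kappa}.
\]
Hence $\Delta=\max_{|S|=z}\Delta(S,s)$ is Lipschitz with constant $d_i/(2\sqrt\kappa)$. It is symmetric in $s$, so conditioning on $H$ does not change its law. Gaussian concentration gives $\E e^{-\lambda\Delta}\le\exp(-\lambda\delta_i+\lambda^2d_i^2/(8\kappa))$, and \eqref{eq:split} yields \eqref{eq:mgf}.

For the last assertion, take $j\notin H$ and $l\in H$. Hoeffding's lemma and Markov's inequality give $\Pr[X_j\ge X_l]\le e^{-n\delta^2/2}$. Failure requires this event for at least $ru$ of the $ab$ pairs. Apply Markov's inequality to the number of such pairs.
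\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:voters}]
If $b<r$, failure is impossible. Otherwise $u\ge r>k/3$, so $\kappa>k/6$. Apply Theorem~\ref{thm:size} with $K=1/2$ or $K\le3/2$, and use $\binom mk\le(em/k)^k$.
\end{proof}

\subsection{Estimates that are uniform over strategies}

\begin{lemma}[Local Limit Bounds]\label{lem:llt}
Fix $D\ge1$ and $\beta>0$. Let $Y=Y_1+\dots+Y_n$, where the $Y_i\in\{-1,0,1\}^D$ are independent and $\E Y=0$. Suppose at least $\beta n$ of the $Y_i$ have the following property: for each $j\le D$, two points that differ by the $j$th unit vector each have probability at least $\beta$. Then, for $n\ge n_0$,
\[
\Pr[Y=0]\ge cn^{-D/2},\qquad \max_y\Pr[Y=y]\le Cn^{-D/2},
\]
where $c,C,n_0>0$ depend only on $D$ and $\beta$.
\end{lemma}

\begin{proof}
If $Y_i$ has the stated property, its characteristic function satisfies $|\chi_i(v)|^2\le1-2\beta^2\sum_j(1-\cos v_j)$. So the characteristic function of $Y$ satisfies $|\chi(v)|\le e^{-c'n|v|^2}$ on $[-\pi,\pi]^D$, with $c'=c'(\beta)>0$. Fourier inversion gives the upper bound.

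If the lower bound failed, there would be a sequence of such sums with $n\to\infty$ and $n^{D/2}\Pr[Y=0]\to0$. Pass to a subsequence on which $\operatorname{Cov}(Y)/n$ converges to a matrix $\Sigma$. The central limit theorem for bounded summands gives $\chi(v/\sqrt n)\to e^{-v^\top\Sigma v/2}$. By Fourier inversion and dominated convergence, $n^{D/2}\Pr[Y=0]\to(2\pi)^{-D}\int e^{-v^\top\Sigma v/2}dv>0$. This is a contradiction.
\end{proof}

\begin{lemma}[Uniform Estimate]\label{lem:unif}
Fix $m,k,h,d,a$ and $\epsilon>0$, and let $D=r+u-1$. There are $c\in(0,1]$, $C$ and $n_0$ with the following property. Take any $n\ge n_0$ and any neutral $f_1,\dots,f_n$, and define $\varrho$ by $\varrho^n=\inf_{\lambda\ge0}\prod_iM_a(f_i,\lambda)$. Then
\begin{enumerate}
\item[(a)] $F_a\ge\min\{cn^{-D/2}\varrho^n,\ e^{-\epsilon n}\}$;
\item[(b)] if $\varrho\le e^{-\epsilon}$, then $F_a\le Cn^{-D/2}\varrho^n$.
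\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(H,R,U)$. All constants below are independent of $n$ and of the strategies.

\emph{Step 1: single ballots.} Let $P_i$ be the law of ballot $i$, and let $P_i^0$ be its law when $s_i\sim\mathcal N(0,\mathrm{Id}_m)$. Both likelihood ratios between the two signal laws have second moment $e^{ad^2}$. By Cauchy--Schwarz, every event $\mathcal E$ satisfies
\[
P_i(\mathcal E)\ge e^{-md^2}P_i^0(\mathcal E)^2,\qquad P_i^0(\mathcal E)\ge e^{-md^2}P_i(\mathcal E)^2 .
\]
By neutrality, $P_i^0$ is invariant under all permutations. Put $c_1=4^{-m}e^{-3md^2}$.

Call a ballot $S$ \emph{adverse} if $\min_R\one_S\ge\max_U\one_S$. By symmetry, $P_i^0(\text{adverse})\ge1/\binom{r+u}r\ge2^{-m}$, so $P_i(\text{adverse})\ge c_1$. In particular $P_i(W\ge0)\ge c_1$. Exchanging $R$ and $U$ in this argument gives $P_i(W\le0)\ge c_1$.

Let $\nu_i=P_i(S\ne\emptyset)$. Some nonempty ballot has $P_i^0$-probability at least $2^{-m}e^{-md^2}\nu_i^2$, and so does every ballot of the same size. Thus there is a size $1\le z_i\le m-1$ such that
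\begin{equation}\label{eq:spread}
P_i(S)\ge c_1\nu_i^4\quad\text{whenever }|S|=z_i .
\end{equation}
One ballot of this size has $W\ge1/m$: fill it from $R$ first and from $U$ last. The reverse order gives one with $W\le-1/m$.

\emph{Step 2: few active voters.} Choose $\alpha\in(0,1)$ with $(1-\alpha)c_1^\alpha\ge e^{-\epsilon/2}$. Call voter $i$ \emph{active} if $\nu_i\ge\alpha$, and suppose fewer than $\alpha n$ voters are active. The empty ballot is adverse, so all ballots are adverse with probability at least $(1-\alpha)^nc_1^{\alpha n}\ge e^{-\epsilon n/2}$. On this event the election fails and $\sum_iW(S_i)\ge0$. Hence $F_a$ and $\varrho^n$ are both at least $e^{-\epsilon n/2}$. So (a) holds and (b) is vacuous.

\emph{Step 3: tilting.} From now on, at least $\alpha n$ voters are active. By Step~1, the convex function $\Lambda(\lambda)=\sum_i\ln M_a(f_i,\lambda)$ satisfies
\[
\Lambda(\lambda)\ge n\ln(c_1\alpha^4)+\alpha n|\lambda|/m\qquad(\lambda\in\R).
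\]
Since $\Lambda(0)=0$, it has a minimizer $\lambda_0$ with $|\lambda_0|\le L$, for a constant $L>0$. Under a new law $\widetilde P$, draw the ballots independently with $\widetilde P_i(S)=e^{\lambda_0W(S)}P_i(S)/M_a(f_i,\lambda_0)$. Then $\widetilde P_i\ge e^{-2L}P_i$.

Fix $j_0\in R\cup U$, and let $Y\in\mathbb Z^D$ have coordinates $X_j-X_{j_0}$ for $j\in(R\cup U)\setminus\{j_0\}$. Under $\widetilde P$, expected scores are constant on $R$ and constant on $U$, by symmetry. The two constants differ by $\Lambda'(\lambda_0)=0$. So $Y$ has mean zero.

Since $h\ge2$, there is a candidate $o\in H\setminus U$. For a coordinate $j$ of $Y$, take a set $S'$ of size $z_i-1$ that avoids $j$ and $o$. The contributions of $S'\cup\{j\}$ and $S'\cup\{o\}$ to $Y$ differ by the $j$th unit vector. By \eqref{eq:spread}, Lemma~\ref{lem:llt} applies under $\widetilde P$ with $\beta=c_1\alpha^4e^{-2L}$.

Set $y_{j_0}=0$ and $\omega(y)=\frac1r\sum_{j\in R}y_j-\frac1u\sum_{j\in U}y_j$. Then $\sum_iW(S_i)=\omega(Y)$, and so
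\begin{equation}\label{eq:tilt}
\Pr[Y=y]=e^{\Lambda(\lambda_0)-\lambda_0\omega(y)}\,\widetilde P[Y=y].
\end{equation}

\emph{Step 4: the lower bound.} The election fails when $Y=0$. Thus $F_a\ge cn^{-D/2}e^{\Lambda(\lambda_0)}$. If $\lambda_0\ge0$, then $e^{\Lambda(\lambda_0)}=\varrho^n$ and (a) follows.

Suppose $\lambda_0<0$, so that $\Lambda'(0)\ge0$ and $\varrho=1$. If $\Lambda'(0)\le\epsilon n/(2L)$, convexity gives $\Lambda(\lambda_0)\ge\lambda_0\Lambda'(0)\ge-\epsilon n/2$. Then $F_a\ge e^{-\epsilon n}$ for large $n$. Otherwise, every expected score in $R$ exceeds every expected score in $U$ by $\Lambda'(0)>\epsilon n/(2L)$. Chebyshev's inequality then gives $F_a\ge1/2$ for large $n$. This proves (a).

\emph{Step 5: the upper bound.} If $\varrho\le e^{-\epsilon}$, then $\lambda_0>0$. Since $W\ge-1$, we have $-n\lambda_0\le\Lambda(\lambda_0)\le-\epsilon n$, so $\lambda_0\ge\epsilon$. If $\min_Ry\ge\max_Uy$, choose $v$ between these two numbers. Then
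\[
\omega(y)\ge\frac{\max_jy_j-v}r+\frac{v-\min_jy_j}u\ge\frac{\|y\|_\infty}m .
\]
Sum \eqref{eq:tilt} over such $y$ and over the choices of $R$ and $U$. This gives
\[
F_a\le\binom mk\,Cn^{-D/2}\varrho^n\sum_{y\in\mathbb Z^D}e^{-\epsilon\|y\|_\infty/m}.
\]
The series converges, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The derivative of $M_a(f,\cdot)$ at $0$ is minus the gap, so $\rho_a(f)<1$. Apply Lemma~\ref{lem:unif} with any $\epsilon>0$ such that $\rho_a(f)\le e^{-\epsilon}$.
\end{proof}

\subsection{The optimal strategy}

\begin{lemma}[Pointwise Optimization]\label{lem:point}
Every neutral $f$ that respects the cap satisfies $\sum_aw_aM_a(f,\lambda_a)\ge\Psi(\lambda,w)$, with equality for $f=f_{\lambda,w}$. If $w\ne0$ and all $\lambda_a>0$, the minimizing $z$ in the definition of $\Psi$ is unique for almost every $s$.
\end{lemma}

\begin{proof}
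Averaging over $(H,R,U)$ gives
\begin{equation}\label{eq:linear}
M_a(f,\lambda_a)=\int\E\,\Gamma_a(f(s),s;\lambda_a)\,ds,
\end{equation}
where $\E$ is over the voter's private randomness. For the first claim, it suffices to show that $T_z(s)$ minimizes each $\Gamma_a$ among ballots of size $z$. For fixed $|S|$ and $a$, the value $g(S,H)=g_{\lambda_a}(S,H)$ is a nonincreasing function of $|S\cap H|$, and it is strictly decreasing if $\lambda_a>0$.

Suppose $l\in S$, $j\notin S$ and $s_j>s_l$. Let $S'$ be $S$ with $l$ replaced by $j$. Sets $H$ that contain both or neither of $j$ and $l$ contribute equally to $\Gamma_a(S,s;\lambda_a)$ and $\Gamma_a(S',s;\lambda_a)$. Pair each $H$ that contains $j$ but not $l$ with the set $H'$ obtained by exchanging them. Up to the factor $\binom ma^{-1}$, this pair contributes
\[
\big(\varphi_H(s)-\varphi_{H'}(s)\big)\big(g(S,H)-g(S',H)\big)\ge0
\]
to $\Gamma_a(S,s;\lambda_a)-\Gamma_a(S',s;\lambda_a)$. Repeated exchanges lead to $T_z(s)$.

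For uniqueness, take any ballots $S\subsetneq S'\ne[m]$ and an $a$ with $w_a>0$. Choose $j\in S'\setminus S$ and $l\notin S'$, and let $H,H'$ be a pair as above. Then $g(S,H)=g(S,H')$, but $g(S',H)<g(S',H')$. The densities $\varphi_H$, $H\subseteq[m]$, are linearly independent. Hence $\sum_aw_a\Gamma_a(S,\cdot\,;\lambda_a)$ and $\sum_aw_a\Gamma_a(S',\cdot\,;\lambda_a)$ are distinct real-analytic functions. They agree only on a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For neutral $f$ and any $w$ feasible in \eqref{eq:value}, Lemma~\ref{lem:point} gives
\[
\max_a\gamma_aM_a(f,\lambda_a)\ge\sum_aw_aM_a(f,\lambda_a)\ge\Psi(\lambda,w).
\]
Maximize over $w$ and take the infimum over $\lambda$ to obtain
\begin{equation}\label{eq:dual}
\max_a\gamma_a\rho_a(f)\ge V_n,\qquad\text{and likewise}\qquad\max_a\rho_a(f)\ge V_\infty .
\end{equation}
The cardinal strategy with $z=1$ has positive gap for every $a$, so $V_\infty<1$. Step~1 of Lemma~\ref{lem:unif} gives $M_a\ge c_1$ for all neutral strategies, so $V_\infty>0$. Since $\Psi$ is nondecreasing and homogeneous in $w$, we have $(\min_a\gamma_a)V_\infty\le V_n\le V_\infty$. Thus $V_n\to V_\infty$. Put $\epsilon=I_A/2$, and take $n$ so large that $\min_a\gamma_a\ge e^{-\epsilon}$.

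(i) By \eqref{eq:dual}, some $a\in A$ has $n^{-(r+u-1)/2}\rho_a(f)^n\ge V_n^n$. Also $e^{-\epsilon n}\ge V_n^n$. Lemma~\ref{lem:unif}(a) gives $F_a\ge cV_n^n$.

(ii) The integrand of $\Psi$ is at most its value at the empty ballot, which is integrable and does not depend on $\lambda$. So $\Psi$ is continuous. The value $\Psi(\lambda,\one_{\{a\}})$ depends only on $\lambda_a$, and equals $1$ at $\lambda_a=0$. Every ballot other than $\emptyset$ has $W>0$ for some triple $(H,R,U)$, so its $\Gamma_a$ tends to infinity with $\lambda_a$. By dominated convergence, $\Psi(\lambda,\one_{\{a\}})\to1$ as $\lambda_a\to\infty$. The maximum in \eqref{eq:value} is at least $e^{-\epsilon}\Psi(\lambda,\one_{\{a\}})$ for every $a$, while $V_n\le e^{-2\epsilon}$. The infimum is therefore attained at some $\lambda^*\in(0,\infty)^A$.

Fix $a\in A$ and $\xi\in(0,1)$. The vector $w^\xi=(1-\xi)w^*+\xi\gamma_a\one_{\{a\}}$ is feasible. Let $f^\xi=f_{\lambda^*,w^\xi}$. By Lemma~\ref{lem:point},
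\[
V_n\ge\Psi(\lambda^*,w^\xi)=\sum_{a'}w^\xi_{a'}M_{a'}(f^\xi,\lambda^*_{a'})\ge(1-\xi)V_n+\xi\gamma_aM_a(f^\xi,\lambda_a^*).
\]
Hence $\gamma_aM_a(f^\xi,\lambda_a^*)\le V_n$. By the uniqueness in Lemma~\ref{lem:point}, $f^\xi$ converges almost everywhere to $f^*=f_{\lambda^*,w^*}$ as $\xi\to0$. Bounded convergence gives $\gamma_a\rho_a(f^*)\le V_n$. In particular $\rho_a(f^*)\le e^{-\epsilon}$, and Lemma~\ref{lem:unif}(b) gives $F_a\le C(\gamma_a\rho_a(f^*))^n\le CV_n^n$.

(iii) For $A=\{a\}$ the only feasible $w$ is $\gamma_a$. So $V_n=\gamma_aV_\infty$, and the minimizers do not depend on $n$. For any neutral $f_1,\dots,f_n$ and $\lambda\ge0$, Lemma~\ref{lem:point} gives $\prod_iM_a(f_i,\lambda)\ge\Psi(\lambda,1)^n\ge V_\infty^n$. Apply Lemma~\ref{lem:unif}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
The strategy $f$ has positive gap, and $W>0$ with positive probability. So for each $a\in A$ we have $\rho_a(f)=M_a(f,\lambda_a)$ with $0<\lambda_a<\infty$.

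Let $s^0=(\tau,\dots,\tau)$, taking $\tau=0$ in the cardinal case. At $s^0$ the posterior on $(H,R,U)$ is uniform. For each ballot $S\ne\emptyset$, the variable $W(S)$ is then nonconstant with mean zero. Jensen's inequality gives $\Gamma_a(S,s^0;\lambda_a)>\Gamma_a(\emptyset,s^0;\lambda_a)$. These finitely many inequalities persist on a ball centered at $s^0$, and $f$ casts a nonempty ballot on a part of this ball of positive measure.

Modify $f$ to abstain on the ball. The new strategy is neutral, and by \eqref{eq:linear} it strictly lowers every $M_a(\cdot,\lambda_a)$. By \eqref{eq:dual}, $V_\infty<\max_a\rho_a(f)$. Proposition~\ref{prop:fixed} completes the proof.
\end{proof}

\subsection{Proofs for the comparison of mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
\emph{Lower bound.} Relabel the candidates at random before applying the rule. This preserves the average failure probability and makes it the same for every $H$ of size $a$.

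Fix disjoint sets $H_0$ and $J$ of sizes $h-1$ and $r+u$. Consider the $\binom{r+u}r$ sets $H=H_0\cup U$ with $U\subseteq J$ and $|U|=u$. Any committee has at least $r$ members outside $H_0$, and some such $U$ avoids $r$ of them. So every committee is dishonest for at least one of these sets $H$.

Let $P^*$ be the law of independent unit-variance Gaussian signals with mean $d$ on $H_0$, mean $du/(r+u)$ on $J$, and mean $0$ elsewhere. For one of our sets $H$, the event that the chosen committee is dishonest for $H$ has $P^*$-probability at least $1/\binom{r+u}r$. The squared distance between the mean vectors under $P^*$ and under $H$ is
\[
nd^2\,\frac{ur^2+ru^2}{(r+u)^2}=nd^2\kappa .
\]
By the Neyman--Pearson lemma, an event of probability $q$ under a standard Gaussian has probability at least $\Phi(\Phi^{-1}(q)-L)$ after a shift of length $L$. This proves the first claim. With Theorem~\ref{thm:opt}(ii), it gives $I_A\le\kappa_Ad^2/2$.

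\emph{Upper bound.} First take $a=\min A$. Let $\ell(v)=\ln(\Phi(v)/\Phi(-v))$. By continuity, some $\tau\in(0,d)$ satisfies $r\ell(\tau)=u\ell(d-\tau)$. Let $\lambda$ be this common value, and put $q=\Phi(-\tau)$ and $q'=\Phi(d-\tau)$. The strategy $f$ with threshold $\tau$ has
\[
M_a(f,\lambda)=(1-q+qe^{\lambda/r})^r(1-q'+q'e^{-\lambda/u})^u=(2(1-q))^r(2(1-q'))^u .
\]
The choice of $\tau$ says that $(1-q)^r(1-q')^u=q^r(q')^u$. For independent standard normal $Z_1,Z_2$ and $v\ge0$,
\[
4\Phi(v)\Phi(-v)=\Pr[\max(|Z_1|,|Z_2|)>v]\le\Pr[Z_1^2+Z_2^2>v^2]=e^{-v^2/2}.
\]
Consequently,
\[
M_a(f,\lambda)^2=(4q(1-q))^r(4q'(1-q'))^u\le e^{-(r\tau^2+u(d-\tau)^2)/2}\le e^{-\kappa_Ad^2/2}.
\]
Keep $\tau$ and $\lambda$ fixed. By the power-mean inequality, $(1-q'+q'e^{-\lambda/u})^u$ is nonincreasing in $u$. So the same bound holds for every $a\in A$. Now apply \eqref{eq:chernoff} and \eqref{eq:dual}.
\end{proof}

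\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For $0<|S|<m$, maximizing over $\theta$ gives
\begin{equation}\label{eq:Qbound}
Q_\theta(S,s)\le\frac{m\big(\sum_{j\in S}(s_j-\bar s)\big)^2}{|S|(m-|S|)} .
\end{equation}
By dominated convergence, $\eta$ is continuous and tends to $\eta(\infty):=0$. So its maximum exists.

Fix $a$, and let $d\le1$ and $\lambda=\theta\kappa d$. With $(H,R,U)$ uniform, put
\[
G(S,s)=\E[e^{\lambda W(S)}\mid s]=\frac{\Gamma_a(S,s;\lambda)}{\Gamma_a(\emptyset,s;\lambda)}.
\]
Let $\Pi$ be the orthogonal projection onto vectors with coordinate sum zero. Under the prior, $\one_H$ has covariance $\frac{ab}{m(m-1)}\Pi$. The vector $\one_R/r-\one_U/u$ has mean zero and covariance $\frac1{\kappa(m-1)}\Pi$. Together with \eqref{eq:Delta}, these facts give
\[
\E[W(S)\mid s]=-\frac d{m-1}\sum_{j\in S}(s_j-\bar s)+O(d^2),\qquad
\E[W(S)^2\mid s]=\frac{|S|(m-|S|)}{\kappa m(m-1)}+O(d).
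\]
Hence, locally uniformly in $\theta$ and $s$,
\begin{equation}\label{eq:expand}
\frac{1-G(S,s)}{d^2}\longrightarrow\frac{\kappa\,Q_\theta(S,s)}{2(m-1)}\qquad(d\to0).
\end{equation}

We also need a bound valid for all $\theta$. The derivative of $\E[W(S)\mid s]$ in $d$ is the posterior covariance of $W(S)$ and $\sum_{j\in H}s_j$. So $|\E[W(S)\mid s]|\le d\sqrt m\,|s|$. If $0<|S|<m$, some triple has $W(S)\ge1/m$, and its posterior probability is at least $4^{-m}e^{-2\sqrt m|s|}$. Using $e^v\ge1+v+\max(v,0)^2/2$, we obtain for such $S$
\[
\frac{1-G(S,s)}{d^2}\le C_1\theta|s|-C_2\theta^2e^{-2\sqrt m|s|}\le C_3|s|^2e^{2\sqrt m|s|},
\]
with positive constants independent of $d$, $\theta$ and $s$. The middle expression tends to $-\infty$ as $\theta\to\infty$. Also $G(\emptyset,s)=1$ and $\Gamma_a(\emptyset,s;\lambda)\le\varphi_\emptyset(s)e^{\sqrt m|s|}$. So if $d\to0$ and $\theta\to\theta_0\in[0,\infty]$, dominated convergence gives
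\[
\frac1{d^2}\int\Gamma_a(\emptyset,s;\lambda)\max_{0\le z\le t}\big(1-G(T_z(s),s)\big)\,ds\longrightarrow\frac{\kappa\,\eta(\theta_0)}2 .
\]
The integral is $1-\Psi(\lambda,1)$ for the set $\{a\}$. Take the minimizing $\lambda$ for each $d$, and pass to subsequences on which $\theta$ converges in $[0,\infty]$. With $a=\min A$, this shows that $I_A\le I_{\{a\}}\le(\eta_{m,t}+o(1))\kappa_Ad^2/2$.

Conversely, fix a maximizer $\theta$ of $\eta$, and let $f$ be the strategy in the statement. For this fixed $\theta$, we have $|1-G(S,s)|\le C_4d^2(1+|s|)$. By \eqref{eq:linear}, \eqref{eq:expand} and dominated convergence,
\[
1-M_a(f,\theta\kappa d)=(\eta_{m,t}+o(1))\,\kappa d^2/2\qquad\text{for every }a\in A.
\]
By \eqref{eq:chernoff}, $f$ attains the stated exponent. By \eqref{eq:dual}, $I_A$ is at least as large.

Without a cap, the ballot $S=\{j:Z_j>0\}$ gives $\E Q_\theta(S,Z)=(m-1)(2\theta/\sqrt{2\pi}-\theta^2/4)$. Maximizing over $\theta$ gives $\eta_{m,m-1}\ge2/\pi$. For $t=1$, inequality \eqref{eq:Qbound} gives
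\[
\eta_{m,1}\le\frac m{(m-1)^2}\,\E\big(\max_jZ_j-\bar Z\big)^2=O\Big(\frac{\log m}m\Big).\qedhere
\]
\end{proof}

\end{document}
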